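# The exact rate of deterministic price–quantity coordination for large-scale convex problems with comparable subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex subsystems coupled by a resource balance. A coordinator may send prices and observe quantities, or send quantities and observe multipliers. Suppose that the price responses are unique, that multipliers exist, and that subsystem $l$ supplies at least the share $\rho_l$ of the curvature of the dual function. We construct a feasible method which multiplies the error by at most $\theta=1-\sum\rho_l$ in each quantity–price exchange, independently of the dimension and the conditioning. The factor $\theta^k$ is the best that any deterministic method can guarantee with $k$ exchanges, provided that the dimension exceeds roughly twice the number of subproblems solved. In this range, methods using only prices, only quantities or only augmented Lagrangian subproblems cannot guarantee a factor below $\theta$. When the subsystems are mixtures of unknown technologies with a known mixing matrix of full column rank, the optimal rate is given by a linear program.

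*Keywords:* Large-scale optimal control; Decomposition; Aggregation; Price and resource coordination; Oracle complexity

## 1. Introduction

Many large control systems consist of subsystems which interact only through common resources. There are two classical ways to coordinate them. In price-directive decomposition [4] the upper level announces prices and the subsystems report quantities. In resource-directive decomposition [9] it assigns quantities and they report multipliers. Mixed procedures have also been proposed [13, 16].

Litvinchev [10, Section 4] obtained a mixed procedure for optimal control from aggregation. The blocks solve their problems for given resource shares. Their multipliers are averaged, the blocks respond to the resulting price, and the responses determine new shares. The resource constraints hold at every instant, so the coordinating variables have very large or infinite dimension. This raises two questions. Can such a method have a rate which depends neither on the dimension nor on the conditioning? And is it necessary to use both kinds of subproblems?

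In this paper both questions are answered for comparable subsystems. Let $g_l$ be the optimal profit of block $l$ as a function of the price, and let $g=\sum g_l$. Assume that the $g_l$ are differentiable, that multipliers exist, and that

$$g_l-\rho_l\,g\ \text{ is convex},\qquad \rho_l\ge0,\quad l=1,\dots,L. \tag{1.1}$$

Call a run of quantity subproblems followed by a run of price subproblems an *exchange*. We show that, in sufficiently high dimension, the best error reduction which a deterministic method can guarantee with $k$ exchanges is exactly

$$\Big(1-\sum_l\rho_l\Big)^k .$$

It is attained by a feasible monotone method. Longer runs of subproblems of one kind do not improve the guarantee; only the alternations count.

The closest upper bounds come from relative smoothness [3, 11] and its use in distributed optimization [7]; see also [14]. There one block serves as a preconditioner for the dual problem, and primal versions of such methods follow from the duality in [2]. If $\rho_l=1/(2L)$, a single preconditioning block gives the factor $1-1/(L+1)$. Our method uses all blocks and gives $1/2$, at the cost of $L^2$ independent price subproblems per exchange. For quadratic blocks, alternating the two kinds of subproblems is the idea of the Neumann–Neumann and FETI methods [15], and conjugate gradients accelerate it. Our lower bound shows that no acceleration is possible for general convex blocks.

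The complexity of price-directive methods for resource sharing is studied in [6, 8]. The closest lower bound is that of Dragomir, Taylor, d'Aspremont and Bolte [5]. They prove that the rate $1/k$ is optimal for Bregman methods which form linear combinations of oracle answers and can invert the gradient of one reference function. Here the gradient of every block can be inverted, the queries are arbitrary, and repeated queries of one kind are not charged. We borrow the use of chain functions from [1, 17], the absolute-value terms and strict convex interpolation from [5], and the resisting oracle from [12]. The additional ingredient is an adversary which controls the span of the prices and the span of the quantities separately. Randomized methods are not considered.

The paper is divided as follows. Section 2 formulates the problem and the main theorem. Section 3 presents the algorithm, and Section 4 proves the lower bound. Examples are given in Section 5.

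## 2. Problem formulation

Let $Y$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, for example a space of square integrable vector-functions on $[0,T]$. Consider $L\ge2$ subsystems

$$\dot x_l=A_l(t)x_l+B_l(t)u_l,\qquad x_l(0)=x_{l0},$$

with convex costs and convex local constraints. Subsystem $l$ supplies a quantity $y_l\in Y$ which depends linearly on $(x_l,u_l)$. Let $f_l(y)$ be its least cost of supplying $y$. We assume that $f_l$ is proper, closed and convex. The original problem is

$$F(y)=\sum_l f_l(y_l)\to\min,\qquad \sum_l y_l=R. \tag{2.1}$$

Its optimal value is $F^*$. A *plan* is a vector $y=(y_1,\dots,y_L)$ which satisfies the balance and has finite cost. An initial plan $y^0$ is given. Put

$$g_l(p)=\sup_y\{\langle p,y\rangle-f_l(y)\},\qquad g=\sum_l g_l .$$

Let $\pi=(\pi_{l\tau})$ be a nonnegative $L\times M$ matrix with column sums $1$ and no zero rows. Write $|\pi_l|=\sum_\tau\pi_{l\tau}$, and let $g^*$ be the convex conjugate of $g$.

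**Assumption 2.1.** (a) There are continuous, convex, Gateaux differentiable functions $\gamma_1,\dots,\gamma_M$ on $Y$ such that

$$g_l=\sum_\tau\pi_{l\tau}\gamma_\tau,\qquad l=1,\dots,L. \tag{2.2}$$

(b) $R\in\operatorname{int}\operatorname{dom}g^*$, and $\partial f_l(y_l^0)\ne\emptyset$ for all $l$.

We call the $\gamma_\tau$ *technologies*; they need not have a physical meaning. Part (b) serves only to guarantee the existence of multipliers, which need not be unique.

A function is *regular* if it is strongly convex and has a Lipschitz gradient. A problem is regular if $Y=\mathbb R^K$ and (2.2) holds with regular $\gamma_\tau$. Every regular problem satisfies Assumption 2.1. It is also a control problem of the above form: take $\dot x_l=u_l$, $y_l=x_l(T)$ and the terminal cost $f_l$.

The coordinator knows $\pi$, $R$ and $y^0$, and may put the following queries to any block $l$.

- *Price query.* Given $p$, the block returns $y=d_l(p):=\nabla g_l(p)$.
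- *Quantity query.* Given $y$, it returns a multiplier $p$, that is, a solution of $d_l(p)=y$.
- *Penalty query.* Given $a$ and a symmetric positive definite $S$, it minimizes $f_l(y)+\frac12\langle y-a,S^{-1}(y-a)\rangle$. Equivalently, it returns $p$ and $y=d_l(p)$ with $y+Sp=a$.

In each case the values $f_l(y)$ and $g_l(p)$ are also returned. Penalty queries are the block subproblems of proximal and alternating direction methods.

A *method* is any deterministic rule which chooses queries from the preceding answers and finally outputs a plan. It makes *at most $k$ exchanges* if its price and penalty queries form at most $k$ runs, separated by quantity queries.

Define

$$m_l=\min_\tau\pi_{l\tau},\qquad \theta_0=1-\sum_l m_l,$$

and define $\theta$ by the dual pair of linear programs

$$\begin{aligned}1-\theta&=\max\Big\{\sum_l\sigma_lm_l:\ \sigma\ge0,\ \sum_l\sigma_l\pi_{l\tau}\le1\ \text{ for all }\tau\Big\}\\&=\min\Big\{\sum_\tau\nu_\tau:\ \nu\ge0,\ \sum_\tau\pi_{l\tau}\nu_\tau\ge m_l\ \text{ for all }l\Big\}.\end{aligned} \tag{2.3}$$

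The feasible points $\sigma=(1,\dots,1)$ and $\nu=(1,0,\dots,0)$ show that $0\le\theta\le\theta_0\le1$.

**Theorem 2.2.** *Let $k\ge1$.*

(a) *Let $\pi$ have rank $M$. There is a method with $k$ exchanges and at most $k(L^2+L)$ queries which, under Assumption 2.1, gives a plan $y^k$ with*

$$F(y^k)-F^*\le\theta_0\theta^{k-1}\,[F(y^0)-F^*].$$

(b) *Let $\pi$ have any rank. Consider a method in $\mathbb R^K$ with at most $k$ exchanges and at most $Q$ queries, where*

$$K\ge2(Q+L+1)+3(k+1)(M+1).$$

*For every $\eta>0$ there is a regular problem with $R=0$, $y^0=0$ and $F(y^0)>F^*$ on which the output $y$ satisfies*

$$F(y)-F^*\ge(\theta^k-\eta)\,[F(y^0)-F^*].$$

Under the share condition (1.1) the two bounds coincide.

**Corollary 2.3.** *Let $\rho_l\ge0$ and $\theta=1-\sum\rho_l>0$. Consider problems with continuous, Gateaux differentiable $g_l$ which satisfy (1.1) and Assumption 2.1(b). Then $k$ exchanges suffice to multiply the error by at most $\theta^k$. Under the dimension condition of Theorem 2.2(b) with $M=L$, no method guarantees a smaller factor.*

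*In particular, a method which uses only quantity queries, or only price and penalty queries, needs more than $K/2-4(L+1)$ queries to guarantee a factor below $\theta$ in $\mathbb R^K$.*

**Proof.** Put

$$\gamma_\tau=(g_\tau-\rho_\tau g)/\theta,\qquad \pi_{l\tau}=\rho_l+\theta\delta_{l\tau}. \tag{2.4}$$

Then $\sum\gamma_\tau=g$ and (2.2) holds. Conversely, (2.2) with this matrix implies (1.1). The matrix is invertible and $m_l=\rho_l$. The vectors $\sigma=(1,\dots,1)$ and $\nu=\rho$ are feasible in (2.3) and have the same value $\sum\rho_l$. Hence the number defined by (2.3) and $\theta_0$ both equal $1-\sum\rho_l$. The last assertion is the case $k=1$. $\square$

## 3. The algorithm

The coordinator keeps aggregated quantities $w_\tau\in Y$, one for each technology, with $\sum w_\tau=R$. They are disaggregated by the linear rule

$$y_l=\sum_\tau\pi_{l\tau}w_\tau. \tag{3.1}$$

Since $\pi$ has rank $M$, the vectors $\nabla\gamma_\tau(p)$ can be computed from the block responses $d_1(p),\dots,d_L(p)$. Fix an optimal $\sigma$ in (2.3) with $\sigma_l=0$ whenever $m_l=0$.

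In the first exchange, find multipliers $p_l$ for the quantities $y_l^0$, send each $p_l$ to all blocks, and put

$$w_\tau^1=\sum_l\pi_{l\tau}\nabla\gamma_\tau(p_l).$$

Each later exchange transforms $w=w^j$ as follows.

(S1) Form $y=y^j$ by (3.1). For each $l$ with $\sigma_l>0$, find a multiplier $p_l$ for $y_l$.

(S2) Send each of these prices to all blocks and compute $\nabla\gamma_\tau(p_l)$.

(S3) Put

$$w_\tau^{j+1}=w_\tau+\sum_l\sigma_l\pi_{l\tau}\,[\nabla\gamma_\tau(p_l)-w_\tau].$$

The output $y^k$ is the disaggregation of $w^k$.

**Proof of Theorem 2.2(a).** Since $\sum_\tau\pi_{l\tau}\nabla\gamma_\tau(p_l)=y_l$, the equality $\sum w_\tau=R$ holds at the start and is preserved by (S3). Hence (3.1) satisfies the balance.

Let $\varphi_\tau=\gamma_\tau^*$ and $\Phi(w)=\sum\varphi_\tau(w_\tau)$. Every plan costs at least $g^*(R)$. Equality holds for $y_l=d_l(p^*)$, where $p^*\in\partial g^*(R)$ exists by Assumption 2.1(b). Thus $F^*=g^*(R)$.

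If $p_l$ is a multiplier for $y_l$, then

$$f_l(y_l)=\langle p_l,y_l\rangle-g_l(p_l)=\sum_\tau\pi_{l\tau}\,\varphi_\tau(\nabla\gamma_\tau(p_l)). \tag{3.2}$$

By convexity it follows that $\Phi(w^1)\le F(y^0)$.

Now let $\Phi(w)<\infty$ and let $y$ be given by (3.1). We have

$$y_l=\sum_\tau(\pi_{l\tau}-m_l)w_\tau+m_lR,\qquad g_l=\sum_\tau(\pi_{l\tau}-m_l)\gamma_\tau+m_lg,$$

and all coefficients are nonnegative. Applying the Fenchel–Young inequality term by term, we get for $h\in Y$

$$f_l(y_l+m_lh)\le\sum_\tau(\pi_{l\tau}-m_l)\varphi_\tau(w_\tau)+m_l\,g^*(R+h).$$

If $m_l>0$, this shows that $y_l\in\operatorname{int}\operatorname{dom}f_l$. Therefore the multipliers in (S1) exist. For $h=0$ we obtain

$$f_l(y_l)\le\sum_\tau\pi_{l\tau}\varphi_\tau(w_\tau)-m_l\,[\Phi(w)-F^*]. \tag{3.3}$$

Summation over $l$ gives

$$F(y)-F^*\le\theta_0\,[\Phi(w)-F^*]. \tag{3.4}$$

By the constraints in (2.3), the update (S3) is a convex combination. Using (3.2) and then (3.3), we find

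$$\begin{aligned}\Phi(w^{j+1})&\le\Phi(w)+\sum_l\sigma_l\Big[f_l(y_l)-\sum_\tau\pi_{l\tau}\varphi_\tau(w_\tau)\Big]\\&\le\Phi(w)-(1-\theta)[\Phi(w)-F^*].\end{aligned} \tag{3.5}$$

Hence $\Phi(w^k)-F^*\le\theta^{k-1}[F(y^0)-F^*]$, and (3.4) completes the proof. $\square$

Under (1.1) the technologies can be eliminated. Let $Z(p)=\sum_l d_l(p)-R$ be the imbalance at the price $p$. Use (2.4) and take $\sigma_l=1$ whenever $\rho_l>0$. One exchange becomes

$$y_i^{+}=\theta\,[y_i-\rho_iZ(p_i)]+\sum_l\rho_l\,[d_i(p_l)-\rho_iZ(p_l)],\qquad i=1,\dots,L. \tag{3.6}$$

Thus the responses to the multipliers are averaged, whereas in [10] the multipliers themselves are averaged.

A block with $\rho_l=0$ needs no multiplier and satisfies $f_l(y_l)=\theta\varphi_l(w_l)$. The first line of (3.5) therefore reads $\Phi(w^{j+1})\le F(y^j)$. By (3.4), every exchange gives

$$F(y^+)-F^*\le\theta\,[F(y)-F^*].$$

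In particular, the cost decreases monotonically. For $\theta<1$ we also have the computable bounds

$$\frac{F(y^+)-\theta F(y)}{1-\theta}\le F^*\le F(y^+).$$

**Remark 3.1.** For a regular problem the shares need not be known. Find all $p_l$ and $d_i(p_l)$, and solve the aggregated problem of minimizing $F$ over the plans

$$y_i+\sum_l\big[a_l(d_i(p_l)-y_i)-b_{il}Z(p_l)\big],\qquad a_l=\sum_i b_{il}.$$

This is a convex problem in the $L^2$ scalars $b_{il}$, and its objective is evaluated by quantity queries. It contains (3.6), with $b_{il}=\rho_l(\rho_i+\theta\delta_{il})$. Its solution therefore attains the factor $\theta$ for every $\rho$ satisfying (1.1).

## 4. The lower bound

If $\theta=0$ there is nothing to prove, so let $\theta>0$. We first construct a small problem which is hard when prices are combined only with prices and quantities only with quantities. Then we embed it in $\mathbb R^K$ so that an arbitrary method is subject to this restriction.

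### 4.1. The chain problem

Let $\nu$ be optimal in (2.3) and let $0<\varepsilon<1$. Constants in $O(\varepsilon)$ depend only on $k$, $L$ and $M$. Define

$$\psi(r)=\begin{cases}0,&r\le0,\\ r^2/(2\varepsilon),&0\le r\le\varepsilon,\\ r-\varepsilon/2,&r\ge\varepsilon.\end{cases}$$

Then $0\le\psi'\le1$, and $cr-\varepsilon/2\le\psi(r)\le\max(r,0)$ for $0\le c\le1$.

Put $n=(k+1)(M+1)-1$. List the coordinates of $s\in\mathbb R^n$ in the order

$$s_{1,1},\dots,s_{1,M};\ \ s_{2,0},\dots,s_{2,M};\ \ \dots;\ \ s_{k+1,0},\dots,s_{k+1,M},$$

and fix $s_{1,0}=1$, $s_{k+2,0}=0$. Introduce the regular functions

$$\Gamma_\tau(s)=\frac\varepsilon2\|s\|^2+\sum_{j=1}^{k+1}\theta^{j-1}\Big[\psi(s_{j,\tau-1}-s_{j,\tau})+\nu_\tau\psi(s_{j,M})+\psi(s_{j,M}-s_{j+1,0}-\varepsilon)\Big].$$

Each stage $j$ is a series of links, one for each technology. The force which a block can transmit through the stage is limited by its weakest link, and the term with $\nu$ absorbs that force.

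Put $G_l=\sum_\tau\pi_{l\tau}\Gamma_\tau$ and $G=\sum_lG_l$. For $0\le j\le k$, let $U_j$ be spanned by the first $j(M+1)$ coordinate vectors, and let $X_j$ be spanned by the first $j(M+1)+M$. For each $l$ choose $\tau_l$ with $\pi_{l\tau_l}=m_l$.

**Lemma 4.1.** (a) *If $s\in X_j$ and $j<k$, then $\nabla G_l(s)\in U_{j+1}$.*

(b) *If $\nabla G_l(s)\in U_j$, then $s\in X_j$.*

(c) $G(0)-\sum_l\min G_l\le\theta_0+O(\varepsilon)$.

(d) *There are points $s^1,\dots,s^L$ with the same orthogonal projection on $U_k$ such that*

$$\min G-\sum_lG_l(s^l)\ge\theta_0\theta^k-O(\varepsilon).$$

**Proof.** (a) The coordinate $s_{j+2,0}$ and all later ones vanish. Hence every $\psi$-term containing a coordinate outside $U_{j+1}$ has a nonpositive argument and zero derivative.

(b) Let $v\in U_j$, and let $\bar s$ minimize $G_l-\langle v,\cdot\rangle$ over $X_j$. Write $r_\tau=\bar s_{j+1,\tau}$. The partial derivatives of $G_l$ with respect to $r_1,\dots,r_M$ vanish at $\bar s$. We claim that $r_M\le\varepsilon$.

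Suppose that $r_M>\varepsilon$. If $r_\tau<0\le r_{\tau+1}$ for some $1\le\tau<M$, then the derivative with respect to $r_\tau$ is negative. So $r_1,\dots,r_M\ge0$. Add the derivatives with respect to $r_{\tau_l},\dots,r_M$. The interior links cancel and $\psi'(r_M)=1$, so the sum is at least

$$\theta^j\Big(-m_l+\sum_\tau\pi_{l\tau}\nu_\tau\Big)+\varepsilon|\pi_l|\,r_M>0.$$

This contradiction proves the claim.

It follows that all $\psi$-terms containing a coordinate outside $X_j$ have zero derivative at $\bar s$. Thus $\nabla G_l(\bar s)=v$. Since $\nabla G_l$ is injective, (b) follows.

(c) We have $G(0)=\psi(1)\le1$. The first stage gives

$$G_l(s)\ge m_l\Big[\sum_\tau\psi(s_{1,\tau-1}-s_{1,\tau})+\psi(s_{1,M})\Big]\ge m_l-O(\varepsilon).$$

(d) Since $\sum\nu_\tau=1-\theta$,

$$G(s)\ge\sum_j\theta^{j-1}\big[(s_{j,0}-s_{j,M})+(1-\theta)s_{j,M}+\theta(s_{j,M}-s_{j+1,0})\big]-O(\varepsilon)=1-O(\varepsilon).$$

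Let $s^l$ have all coordinates before $s_{k+1,\tau_l}$ equal to $1$ and all others equal to $0$. These points have the same projection on $U_k$, and

$$\sum_lG_l(s^l)\le(1-\theta)\sum_{j=1}^k\theta^{j-1}+\theta^k\sum_lm_l+O(\varepsilon)=1-\theta_0\theta^k+O(\varepsilon).\qquad\square$$

### 4.2. The embedding

Let $V:\mathbb R^n\to\mathbb R^K$ and $\Lambda:\mathbb R^K\to\mathbb R^n$ be linear maps with $\Lambda V=I$, and put $z(p)=p-V\Lambda p$. We use the regular technologies

$$\gamma_\tau(p)=\Gamma_\tau(\Lambda p)+\Delta_\tau(z(p)), \tag{4.1}$$

where the $\Delta_\tau$ are regular functions on $\ker\Lambda$. The vector $\nabla\gamma_\tau(p)-\Lambda^{\mathsf T}\nabla\Gamma_\tau(\Lambda p)$ depends only on $z(p)$, and

$$V^{\mathsf T}\nabla g_l(p)=\nabla G_l(\Lambda p). \tag{4.2}$$

The adversary will choose $V$, $\Lambda$ and $\Delta_\tau$ anew at each query, without changing earlier answers. Put $N=Q+L+1$, so that $K\ge2N+3n$. Write

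$$\mathcal B_\tau(s',s)=\Gamma_\tau(s')-\Gamma_\tau(s)-\langle\nabla\Gamma_\tau(s),s'-s\rangle .$$

A *position* consists of the following data:

- at most $N$ records, each containing a price $p_i$, numbers $c_{i\tau}$ and vectors $y_{i\tau}$ ($\tau=1,\dots,M$), with distinct $p_i$;
- subspaces $P,D\subset\mathbb R^K$ of dimension at most $N$, with all $p_i\in P$;
- linear maps $\lambda:P\to\mathbb R^n$ and $\xi:D\to\mathbb R^n$;
- a set of *announced* pairs $(i,l)$.

Write $\bar y_{il}=\sum_\tau\pi_{l\tau}y_{i\tau}$. We require that

$$c_{i'\tau}-c_{i\tau}-\langle y_{i\tau},p_{i'}-p_i\rangle>\mathcal B_\tau(\lambda p_{i'},\lambda p_i)\qquad\text{for all }\tau\text{ and }i\ne i', \tag{4.3}$$

$$\bar y_{il}\in D,\qquad \xi\bar y_{il}=\nabla G_l(\lambda p_i)\qquad\text{for announced }(i,l). \tag{4.4}$$

If $\lambda=\Lambda|_P$, the values and gradients of (4.1) at prices with distinct $z(p_i)$ satisfy (4.3), because the $\Delta_\tau$ are strictly convex. The next lemma gives a converse.

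**Lemma 4.2.** *For any position there is an injective $V$ with $V^{\mathsf T}|_D=\xi$ and $\operatorname{ran}V\cap P=\{0\}$. Moreover, the $y_{i\tau}$ can be modified, preserving (4.3) and all announced $\bar y_{il}$, so that the following holds. For every subspace $E$ of dimension at most $N+n$ there are functions (4.1) with*

$$\Lambda|_P=\lambda,\qquad \operatorname{ran}\Lambda^{\mathsf T}\cap E=\{0\},\qquad \gamma_\tau(p_i)=c_{i\tau},\qquad \nabla\gamma_\tau(p_i)=y_{i\tau}.$$

**Proof.** The condition $V^{\mathsf T}|_D=\xi$ confines each column of $V$ to an affine space of dimension at least $K-N\ge N+n$. We can therefore choose the columns successively, linearly independent modulo $P$.

There is then a linear map $W:\mathbb R^n\to P^\perp$ with $V^{\mathsf T}W=I$. Replace $y_{i\tau}$ by

$$y_{i\tau}+W\big[\nabla\Gamma_\tau(\lambda p_i)-V^{\mathsf T}y_{i\tau}\big].$$

The correction is orthogonal to $P$, so (4.3) is preserved. By (4.4), the announced vectors do not change. Now $V^{\mathsf T}y_{i\tau}=\nabla\Gamma_\tau(\lambda p_i)$ for all $i,\tau$.

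The conditions $\Lambda|_P=\lambda$ and $\Lambda V=I$ are compatible. They confine each row of $\Lambda$ to an affine space of dimension at least $K-N-n\ge N+2n$. Choose the rows linearly independent modulo $E$.

The points $z(p_i)$ are distinct, since $\operatorname{ran}V\cap P=\{0\}$. At $z(p_i)$, prescribe for $\Delta_\tau$ the value $c_{i\tau}-\Gamma_\tau(\lambda p_i)$ and the derivative $\langle y_{i\tau},\cdot\rangle|_{\ker\Lambda}$. Condition (4.3) says exactly that each prescribed tangent plane lies strictly below the prescribed values at the other points.

This remains true after subtracting the values and derivatives of $\delta\|z\|^2$ for a small $\delta>0$. The maximum of the resulting tangent planes is convex, Lipschitz, and affine near each $z(p_i)$. Convolve it with a smooth symmetric probability density of sufficiently small support, and add $\delta\|z\|^2$. The result is a regular $\Delta_\tau$ with the prescribed data.

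Finally, the functionals $\nabla\gamma_\tau(p_i)$ and $y_{i\tau}$ agree on $\operatorname{ran}V$ and on $\ker\Lambda$, so they are equal. $\square$

We call the problem given by the lemma a *realization* of the position.

### 4.3. Proof of Theorem 2.2(b)

Every answer will have the form $p=p_i$, $y=\bar y_{il}$, $g_l(p)=\sum_\tau\pi_{l\tau}c_{i\tau}$ for an announced pair $(i,l)$. These data are never changed. Since queries to a regular problem have unique answers, every realization reproduces the whole preceding dialogue.

We maintain the following inclusions:

$$\begin{aligned}&\operatorname{ran}\lambda\subset X_j,&&\operatorname{ran}\xi\subset U_j&&\text{in the quantity run following }j\text{ price runs};\\&\operatorname{ran}\lambda\subset X_{j-1},&&\operatorname{ran}\xi\subset U_j&&\text{in the }j\text{th price run}.\end{aligned} \tag{4.5}$$

Here a price run may contain penalty queries. Passing to the next run only weakens (4.5).

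*Initial position.* Take any $V,\Lambda$ with $\Lambda V=I$ and orthonormal $e_1,\dots,e_M\in\ker\Lambda$. Put $\Delta_\tau(z)=\varepsilon\|z-e_\tau\|^2/2$, and let $p^l$ minimize $g_l$. Then

$$z(p^l)=|\pi_l|^{-1}\sum_\tau\pi_{l\tau}e_\tau\ne0 .$$

Two of these points coincide only if the rows of $\pi$ are proportional, and then the minimizers coincide too.

Record the values and gradients of the $\gamma_\tau$ at $0$ and at the distinct $p^l$. Let $P$ be their span, $\lambda=\Lambda|_P$ and $D=\{0\}$. Announce the response $0$ of block $l$ at $p^l$. This is a position, and $\operatorname{ran}\lambda\subset X_0$ by Lemma 4.1(b).

In every later realization $p^l$ still minimizes $g_l$, and the recorded values are the same. Since $R=0$, we have $F^*=-\min g$. By Lemma 4.1(c),

$$F(0)-F^*\le g(0)-\sum_lg_l(p^l)\le\theta_0+O(\varepsilon). \tag{4.6}$$

*Price query at $p$.* If $p\notin P$, adjoin it to $P$ and put $\lambda p=0$. Take a realization. If $p$ is not yet recorded, record its true data; (4.3) holds because $z$ is injective on $P$. Announce $y=\nabla g_l(p)$, adjoin it to $D$, and put $\xi=V^{\mathsf T}|_D$. By (4.2) and Lemma 4.1(a), conditions (4.4) and (4.5) are preserved.

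*Quantity or penalty query.* Both have the form $y+Sp=a$, with $S=0$ for a quantity query. In the quantity case put $X=\mathbb R^n$; if $a\notin D$, adjoin it to $D$ with $\xi a=0$. For a penalty query in the $j$th price run put $X=X_{j-1}$. In both cases $\operatorname{ran}\lambda\subset X$.

Apply Lemma 4.2. After $V$ and the modified records have been fixed, choose

$$E=\operatorname{span}_i\{a-Sp_i-\bar y_{il}\}+S\operatorname{ran}V.$$

In the resulting realization, let $p$ minimize

$$g_l(p)+\tfrac12\langle p,Sp\rangle-\langle a,p\rangle\qquad\text{subject to }\Lambda p\in X.$$

Put $s=\Lambda p$ and $y=a-Sp$. The optimality condition is

$$y=\nabla g_l(p)+\Lambda^{\mathsf T}h,\qquad h\perp X. \tag{4.7}$$

Suppose first that $z(p)=z(p_i)$ for some record. Then $p-p_i\in\operatorname{ran}V$, so $y-\bar y_{il}\in E$. On the other hand,

$$y-\bar y_{il}=\Lambda^{\mathsf T}\big[\nabla G_l(s)-\nabla G_l(\lambda p_i)+h\big].$$

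Hence this vector is zero. Its inner product with $p-p_i$ gives

$$\langle\nabla G_l(s)-\nabla G_l(\lambda p_i),\,s-\lambda p_i\rangle=0.$$

Thus $s=\lambda p_i$ and $p=p_i$. We announce $(i,l)$, adjoin $y$ to $D$, and put $\xi=V^{\mathsf T}|_D$. Condition (4.4) follows from (4.2). For a quantity query $D$ does not grow at this point, and for a penalty query Lemma 4.1(a) applies. So (4.5) is preserved.

Suppose now that $z(p)$ differs from all $z(p_i)$. Form a new record with the price $p$ and

$$c_\tau=\gamma_\tau(p),\qquad y_\tau=\nabla\gamma_\tau(p)+\Lambda^{\mathsf T}h/|\pi_l|.$$

Its response for block $l$ is $y$, by (4.7). Since $h\perp s-\lambda p_i$, the inequalities (4.3) hold with $s$ in place of $\lambda p$. It remains to extend the linear maps.

For a quantity query, $h=0$ and $\nabla G_l(s)=V^{\mathsf T}a=\xi a\in U_j$. Hence $s\in X_j$ by Lemma 4.1(b). Adjoin $p$ to $P$, put $\lambda=\Lambda|_P$, and announce the answer.

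For a penalty query, $S$ is invertible. We can therefore choose $\tilde p\notin P$ arbitrarily close to $p$ such that $\tilde y=a-S\tilde p\notin D$. In the new record replace $p$ by $\tilde p$, and add $(\tilde y-y)/|\pi_l|$ to each $y_\tau$. Adjoin $\tilde p$ to $P$ and $\tilde y$ to $D$, with

$$\lambda\tilde p=s,\qquad \xi\tilde y=\nabla G_l(s).$$

The strict inequalities (4.3) survive a small enough perturbation. Announce $(\tilde p,\tilde y)$. Condition (4.4) holds by construction, and (4.5) follows from $s\in X_{j-1}$ and Lemma 4.1(a).

Each query adds at most one record and at most one dimension to each of $P$ and $D$. The size restrictions on a position are therefore satisfied.

*The output.* Let the method output $y$ with $\sum y_l=0$. Adjoin the $y_l$ to $D$, and extend $\xi$ by zero on a complement of the old $D$. Then $\dim D\le N$ and $\operatorname{ran}\xi\subset U_k$. Take a final realization. On this problem the method receives the answers above and outputs $y$.

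Let $z^*$ minimize $\sum\Delta_\tau$, and put $q_l=Vs^l+z^*$ with $s^l$ from Lemma 4.1(d). The vectors $V^{\mathsf T}y_l$ lie in $U_k$ and sum to zero, so $\sum_l\langle y_l,q_l\rangle=0$. Hence

$$\begin{aligned}F(y)-F^*&\ge\min g-\sum_lg_l(q_l)\\&=\min G-\sum_lG_l(s^l)\ \ge\ \theta_0\theta^k-O(\varepsilon).\end{aligned}$$

The same estimate applies to the plan $0$, so $F(0)>F^*$ for small $\varepsilon$. Since $\theta_0\ge\theta>0$, comparison with (4.6) proves the assertion. $\square$

**Remark 4.3.** In answering a query, the proof uses only that the queried row is nonnegative, nonzero, and satisfies $\sum_\tau\pi_{l\tau}\nu_\tau\ge\min_\tau\pi_{l\tau}$. Queries to any other mixture with these properties may therefore be allowed.

For unrelated blocks we have $\pi=I$, $\nu=0$ and $\theta=1$. Under the dimension condition of Theorem 2.2(b), no fixed reduction of the error can then be guaranteed. This remains so even if the coordinator can treat any $L-1$ blocks as one and solve their joint subproblems exactly.

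## 5. Examples

**5.1.** Consider $L$ regions, each operating dynamical units of finitely many types. A unit of type $r$ has linear time-varying dynamics and nonempty closed convex state and control constraints. Its cost is continuous and strongly convex in $u\in L^2$, and its output is a continuous affine function of $u$. Its optimal profit $\chi_r(p)$ is then convex and differentiable.

Let region $l$ have $n_{lr}>0$ units of type $r$, and let one type be able to supply any quantity at finite cost. Then $g_l=\sum_rn_{lr}\chi_r$, Assumption 2.1(b) holds, and (1.1) holds with

$$\rho_l=\min_r\frac{n_{lr}}{\sum_i n_{ir}}.$$

Suppose that every region has at least half of the average number of units of each type. We may take $\rho_l=1/(2L)$, and (3.6) at least halves the error in each exchange. The regions report only total quantities and multipliers. The rate does not depend on the number of regions or types, the horizon, the time grid or the moduli of strong convexity.

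**5.2.** Let $L=2$, and let $\kappa g_1-g_2$ and $\kappa g_2-g_1$ be convex for some $\kappa>1$. Then $\rho_1=\rho_2=1/(\kappa+1)$. In the setting of Corollary 2.3, the optimal factor for $k$ exchanges is

$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^k.$$

For quadratic blocks, preconditioned conjugate gradients reach the relative error $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ exchanges. For general convex blocks and large $\kappa$, about $\frac\kappa2\ln(1/\epsilon)$ exchanges are necessary and sufficient.

**5.3.** Let $L=M=3$, and let each block hold one half of each of two technologies, so that $\pi_{l\tau}=(1-\delta_{l\tau})/2$. Any two technologies occur together in some block, but all $m_l$ vanish and $\theta=1$.

More generally, (2.3) shows that $\theta<1$ exactly when $\pi$ has a strictly positive row. For a matrix of full column rank, deterministic coordination at a geometric rate independent of dimension and conditioning is thus possible if and only if some block contains every technology.
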